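# Doubly Spurious Factor Models: One Scree Plot Identifies Both Exponents of a Separable Power-Law Panel, up to Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A panel can produce a steep scree plot through persistence in time, through local correlation across units, or through both. We study separable panels whose cross-sectional and temporal spectra follow power laws, to second order, with exponents $\alpha,\beta\ge1$. The shocks are independent, and either Gaussian or subject to a Lindeberg-type condition. The slope of a smoothed scree plot reveals only $\alpha+\beta-1$. We prove that the rescaled deviations from this slope converge, in finite-dimensional distributions, to a stationary Gaussian process with variance $(\alpha-1)(\beta-1)/3$. As a result, the eigenvalues of a single panel consistently estimate the unordered pair $\{\alpha,\beta\}$. The order cannot be recovered, and weakening the second-order condition by a logarithmic factor makes consistent estimation impossible. Our conditions cover demeaned integrated systems of every order $d>1/2$ with a factorless or locally correlated cross section. In these models the same statistics count genuine factors that are nearly orthogonal to the spurious component and not too weak.

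## 1 Introduction

A steep scree plot is the usual first evidence that a few common factors drive a panel. Two mechanisms are known to produce such a plot without a low-rank signal. Onatski and Wang (2021) obtain it from unit roots in time, and Crump and Gospodinov (2022) from local correlation across bond maturities. He and Zhang (2023), below HZ, observe that in both cases the $N\times T$ data matrix is approximately separable:

$$X=\Psi\varepsilon\Phi+\Xi,\tag{1}$$

with independent shocks $\varepsilon$ and a small remainder $\Xi$. They read the concentration of variance as a heavy tail in the eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ of $XX'$, and measure it by the Hill (1975) plot

$$\hat\gamma_k=\frac1k\sum_{i=1}^k\log\hat\lambda_i-\log\hat\lambda_{k+1}.$$

Their tests rest on the limit law of $\hat\gamma_k$ for fixed $k$.

That theory needs one of $A=\Psi'\Psi$ and $B=\Phi\Phi'$ to be *factorless*: its largest eigenvalue must be a vanishing fraction of its trace. The factorless side supplies a law of large numbers, and the leading sample eigenvalues copy those of the other side. A panel of yields in levels, however, may be both persistent and locally correlated, and then neither side averages out. We call such a panel *doubly spurious*. HZ leave general separable models to future research. The question behind this extension is whether the eigenvalues can tell how much of their concentration each mechanism causes.

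We work with a smoothed scree plot $\hat x(k)$, defined by

$$\sum_i\frac{\hat\lambda_i}{\hat\lambda_i+\hat x(k)}=k.\tag{2}$$

Thus $\hat x(k)$ is the ridge penalty that leaves $k$ degrees of freedom. We call $k$ the *depth*. Throughout, the remainder must be small at the depth used, and non-Gaussian shocks must satisfy a Lindeberg-type condition.

The first contribution is a central limit theorem for $\log\hat x(k)$, at rate $k$, as the depth diverges. It applies to any $A$ and $B$ whose spectra decay at most polynomially near that depth. It needs no factorless side, eigenvalue gaps, or relation between $N$ and $T$.

The second contribution solves the case where $A$ and $B$ follow power laws to second order, with exponents $\alpha$ and $\beta$. A factorless side has exponent 1. With $\gamma=\alpha+\beta-1$, a scale $b$ and a constant $\sigma$,

$$\log\hat x(k)=\log b-\gamma\log k+\frac{\sigma+G_k}{k},\tag{3}$$

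where $G_k$ is asymptotically a centered stationary Gaussian process in $\log k$. When $\gamma>1$, the Hill plot converges to $\gamma$. Its level therefore confounds the two mechanisms: locally correlated random walks look like a factorless $I(3/2)$ system.

The third and main contribution is that the noise in (3) removes this confusion. Its limiting variance is $(\alpha-1)(\beta-1)/3$, and widely separated depths are asymptotically independent. One scree plot thus gives the sum of $\alpha-1$ and $\beta-1$ through its slope, and their product through its fluctuations. We construct a consistent estimator of $\{\alpha,\beta\}$ and show that the second-order condition is nearly necessary.

Zhang, Pan and Gao (2018), Tian (2020) and HZ treat finitely many eigenvalues with one heavy-tailed side. Ding and Yang (2021) and Wang and Qin (2026) treat separable models with finitely many spikes. The dimension-free approximations of Cheng and Montanari (2024) and Cheng (2026) concern independent observations. Our centering restates the usual equations for separable matrices (Couillet and Hachem, 2014), or equivalently the multiplicativity of the $S$-transform (Voiculescu, 1987). The rule $\gamma=\alpha+\beta-1$ matches Biane's formula for products of free stable laws (Bercovici and Pata, 1999, appendix). For bounded spectra and proportional dimensions, the covariance function in Section 2 goes back to Moustakas, Simon and Sengupta (2003) and Hachem et al. (2008); see also Bai, Li and Pan (2019). What we add is the limit theory with two heavy tails and its consequences for identification. The proofs follow a resolvent along characteristics, a method used for Dyson Brownian motion by Huang and Landon (2019).

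Sections 2–4 present the three contributions in turn. Section 5 discusses extensions and limitations, and the appendices contain the proofs.

## 2 Spurious Factor Models Through Separable Structure

All objects may depend on $T$, and limits are taken as $T\to\infty$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm sp}$ for the spectral norm.

**Assumption 2.1.** In (1), $\Psi$ and $\Phi$ are deterministic. The entries of $\varepsilon$ are independent, with mean zero, unit variance and uniformly bounded third absolute moments.

For a positive semidefinite matrix $Y$ and $x>0$, put

$$n_Y(x)=\operatorname{tr}Y(Y+x)^{-1},\qquad F_Y(x)=\log\det(I+Y/x),$$

so that $xF_Y'(x)=-n_Y(x)$. Write $\hat n=n_{XX'}$ and $\hat F=F_{XX'}$. Equation (2) reads $\hat n(\hat x(k))=k$, and we set $\hat x(k)=0$ if it has no solution.

For real $k>0$ below the ranks of $A$ and $B$, define $u(k)$ and $v(k)$ by $n_A(u(k))=n_B(v(k))=k$. Let

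$$x(k)=k\,u(k)v(k),\qquad V(k)=A(A+u(k))^{-1},\qquad W(k)=B(B+v(k))^{-1}.$$

Let $\partial$ denote differentiation in log depth. The local exponents are $\alpha(k)=-\partial\log u(k)$, $\beta(k)=-\partial\log v(k)$ and $\gamma(k)=\alpha(k)+\beta(k)-1$. Differentiating the definitions gives

$$\frac1{\alpha(k)}=1-\frac{\operatorname{tr}V(k)^2}{k},\qquad\frac1{\beta(k)}=1-\frac{\operatorname{tr}W(k)^2}{k}.\tag{4}$$

In particular, all three exponents are at least 1.

**Assumption 2.2.** The depth $k\to\infty$ satisfies the following.

1. $\alpha(k),\beta(k)\le M$ for a constant $M$.
2. $\|\Xi\|^2=o_{\mathbb P}(x(k)/k)$.
3. Either $\varepsilon$ is Gaussian, or $\sum_iA_{ii}^{3/2}\sum_tB_{tt}^{3/2}=o(x(k)^{3/2})$.

For two depths, define

$$c_A(k,l)=\frac{\operatorname{tr}V(k)V(l)}{\sqrt{kl}},\qquad c_B(k,l)=\frac{\operatorname{tr}W(k)W(l)}{\sqrt{kl}},\qquad\mathcal L=-2\log(1-c_Ac_B).$$

**Theorem 1.** *Let Assumption 2.1 hold, and let each of $k_1,\dots,k_m$ satisfy Assumption 2.2, with $m$ fixed. Then*

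$$\Big(k_j\log\frac{\hat x(k_j)}{x(k_j)}\Big)_{j\le m}$$

*is asymptotically normal with means $-\frac12\partial_1\mathcal L(k_j,k_j)$ and covariances $\partial_1\partial_2\mathcal L(k_i,k_j)$. That is, these quantities are bounded, and along any subsequence on which they converge, the vector converges to the corresponding, possibly degenerate, normal law.*

The depths may be of different orders of magnitude. Section 4 depends on this.

## 3 Spurious Factor Models Through Both Time and Cross-Sectional Structure

**Assumption 3.1.** There are constants $\alpha,\beta\ge1$ and $\sigma_A,\sigma_B$, positive scales $b_A,b_B$, and a sequence $K\to\infty$ with the following properties.

1. $\operatorname{tr}A=O(b_A)$ and $\operatorname{tr}B=O(b_B)$. For every sequence $k\to\infty$ with $k=O(K)$,
$$\log\frac{u(k)}{b_A}=-\alpha\log k+\frac{\sigma_A+o(1)}k,\qquad\log\frac{v(k)}{b_B}=-\beta\log k+\frac{\sigma_B+o(1)}k.\tag{5}$$
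2. Parts 2 and 3 of Assumption 2.2 hold at $k=K$.

Put $\gamma=\alpha+\beta-1$, $\sigma=\sigma_A+\sigma_B$ and $b=b_Ab_B$. We call $\sigma_A$ and $\sigma_B$ the *shifts*.

The mechanisms studied by HZ satisfy (5). Let $L_n$ be the $n\times n$ upper shift matrix and $\Pi$ the centering matrix.

**Proposition 1.** *Part 1 of Assumption 3.1 holds for each of the following matrices, on either side of the panel.*

*(i) A factorless $A$ has exponent 1 and shift 0, if $K^2=o\big((\operatorname{tr}A)^2/\operatorname{tr}A^2\big)$.*

*(ii) The Gram matrix of $(I-\rho L_n)^{-1}$, with $0\le n(1-\rho)=O(1)$, has exponent 2 and shift 0, if $K^3=o(n)$.*

*(iii) Let $d>1/2$ and $K^{2d+1}=o(n^{\min(2d-1,1)})$. The Gram matrix of $(I-L_n)^{-d}$ has exponent $2d$ and shift 0. That of $(I-L_n)^{-d}\Pi$ has exponent $2d$ and shift $-1$.*

Take $\Phi=(I-L_T)^{-d}\Pi$, as HZ do. Then $\sigma=-1$ for every $d$, whether the cross section is factorless or locally correlated. Also $B_{tt}=O(\operatorname{tr}B/T)$, so the Lindeberg-type condition holds when $K^{3\gamma}=o(T)$. Any remainder with $\|\Xi\|^2=o_{\mathbb P}(b)$ is admissible if $K$ grows slowly enough.

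Define

$$\Sigma(t)=\frac12\left[\frac{\alpha^2}{\sinh^2(\alpha t/2)}+\frac{\beta^2}{\sinh^2(\beta t/2)}-\frac1{\sinh^2(t/2)}-\frac{\gamma^2}{\sinh^2(\gamma t/2)}\right].$$

It extends continuously by $\Sigma(\pm\infty)=0$ and

$$\Sigma(0)=\frac{1+\gamma^2-\alpha^2-\beta^2}{6}=\frac{(\alpha-1)(\beta-1)}3.\tag{6}$$

**Theorem 2.** *Under Assumptions 2.1 and 3.1, the following hold for diverging depths of order $O(K)$.*

*(i) If $\gamma>1$ and $k$ is an integer, then*

$$\frac{k^\gamma\hat\lambda_k}{b}\xrightarrow{\mathbb P}\Big(\frac\gamma\pi\sin\frac\pi\gamma\Big)^\gamma,\qquad\hat\gamma_k\xrightarrow{\mathbb P}\gamma.$$

*(ii) Define $G_k$ by (3). If $\log(k_i/k_j)\to t_{ij}\in[-\infty,\infty]$ for $i,j\le m$, then $(G_{k_1},\dots,G_{k_m})$ converges to a centered normal vector with covariances $\Sigma(t_{ij})$.*

**Remark 1.** HZ fit a factorless $I(1.6)$ system to sectoral employment, which corresponds to $\gamma=3.2$. Random walks with cross-sectional exponent 2.2 give the same limiting Hill level. By (6), the two explanations have fluctuation variances 0 and 0.4.

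## 4 Separating the Two Mechanisms

We now allow genuine factors as well, so that $X=\Psi\varepsilon\Phi+S+\Xi$.

**Assumption 4.1.** The matrix $S$ has fixed rank $r\ge0$. With $P$ and $Q$ the projections onto its column and row spaces:

1. $\|P\Psi\varepsilon\Phi\|^2+\|\Psi\varepsilon\Phi Q\|^2=o_{\mathbb P}(bK^{-\gamma-1})$.
2. The nonzero eigenvalues of $SS'$, divided by $bK^{-\gamma/4}$, diverge in probability.

The assumption is vacuous when $r=0$. Part 2 lets the genuine factors explain a vanishing share of the variance.

For an example of part 1, let $S$ be a multiple of $\Lambda f'$, independent of $\varepsilon$. Suppose each column of $\Lambda$ and of $f$ has a second-moment matrix of bounded spectral norm, and that $\Lambda'\Lambda/N$ and $f'f/T$ have nonsingular limits. The left side in part 1 is then $O_{\mathbb P}(b/N+b/T)$, so $K^{\gamma+1}=o(\min\{N,T\})$ suffices. This covers independent mean-zero loadings with short-memory factors.

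We fit the power law at depth $K$ and examine the residuals at shallower depths:

$$\tilde\gamma=\log_2\frac{\hat x(K)}{\hat x(2K)},\qquad\hat G_k=k\left[\log\frac{\hat x(k)}{\hat x(K)}+\tilde\gamma\log\frac kK\right],\quad k\in\mathcal D.$$

Here $\mathcal D$ is the set of powers of two in $[K^{1/4},K^{1/2}]$. Let $\hat m$ be the median of these residuals. Let $\hat\varsigma$ be their interquartile range divided by that of the standard normal law. All these statistics depend only on the explained variance ratios.

**Theorem 3.** *Under Assumptions 2.1, 3.1 and 4.1, the following hold.*

*(i) Theorem 2(ii) remains true at depths of at least $K^{1/4}$, with limiting means $\gamma r$ in place of 0. In particular, $\tilde\gamma=\gamma+O_{\mathbb P}(1/K)$.*

*(ii) The empirical distribution of $\{\hat G_k:k\in\mathcal D\}$ converges weakly, in probability, to*

$$\mathcal N\Big(\sigma+\gamma r,\ \frac{(\alpha-1)(\beta-1)}3\Big).$$

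*(iii) The two numbers*

$$\frac12\left[\tilde\gamma+1\mp\sqrt{\max\{(\tilde\gamma-1)^2-12\hat\varsigma^2,\,0\}}\right]$$

*converge in probability to $\min\{\alpha,\beta\}$ and $\max\{\alpha,\beta\}$.*

*(iv) The integer nearest to $(\hat m-\sigma)/\tilde\gamma$ equals $r$ with probability tending to one.*

Part (iii) needs no knowledge of the scales, the shifts or $r$. Part (iv) needs $\sigma$, which Proposition 1 supplies without knowledge of $d$. Averaging over logarithmic scales in this way is familiar from almost sure central limit theorems (Brosamler, 1988).

When the exponents are specified, two depths already give a test.

**Corollary 1.** *Let $\Phi=(I-L_T)^{-1}\Pi$ and $\Psi'=(I-\rho L_N)^{-1}$, with $0\le N(1-\rho)=O(1)$. Under the assumptions of Theorem 3,*

$$K\log\frac{\hat x(K)}{8\,\hat x(2K)}\Rightarrow\mathcal N\Big(\frac{3r-1}2,\ \frac{431}{1764}\Big).$$

The null law, $r=0$, has no nuisance parameter. Each genuine factor moves the statistic by about three standard deviations.

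The next result marks the limits of identification.

**Theorem 4.** *Consider estimators computed from the nonzero eigenvalues, in Gaussian models with $S=\Xi=0$.*

*(i) No such estimator is consistent for the ordered pair $(\alpha,\beta)$ in all models satisfying Assumption 3.1.*

*(ii) Suppose an estimator is consistent for $\{\alpha,\beta\}$ in a model satisfying Assumption 3.1 with $\alpha,\beta>1$. Then it is inconsistent in some model with a factorless cross section and exponents $(1,\alpha+\beta-1)$. That model satisfies Assumption 3.1 with the last term of (5) weakened to $O(k^{-1}\log k)$.*

## 5 Discussions and Extensions

### 5.1 Fractional Brownian Sheets

The identification does not rely on finite-size effects. It persists for a panel observed continuously in both directions.

**Corollary 2.** *Let $X$ be the integral operator on $L^2(0,1)$ whose kernel is one path of a fractional Brownian sheet with Hurst indices $H_1,H_2\in(0,1)$. As $K\to\infty$, the estimators in Theorem 3(iii) are consistent for $\{2H_1+1,2H_2+1\}$. Distinct unordered pairs of indices give mutually singular laws for the singular values of $X$, even when the indices have the same sum.*

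### 5.2 Persistent Genuine Factors

With Gaussian shocks, genuine factors that share the temporal structure $\Phi$ can be absorbed by replacing $\Psi$ with $[\Psi,\Lambda]$, where $\Lambda$ is deterministic with $r$ columns. Suppose the eigenvalues of $\Lambda'\Lambda$ are of order $b_A$. Suppose also that $\|P\Psi\|^2=o(b_AK^{-\alpha-1})$, where $P$ projects onto the columns of $\Lambda$.

The argument for Theorem 3(i) shows that $n_A$ increases by $r+o(1)$, so $\sigma_A$ increases by $\alpha r$. The exponents are still estimated consistently, and $\hat m$ converges to $\sigma+\alpha r$.

### 5.3 What Is Not Proved

The estimator of the pair uses only of order $\log K$ residuals, so it should be expected to converge slowly. We prove consistency but no rate, and we report no simulations or empirical fit. Proposition 1 verifies (5) only up to a power of the dimension. For the unsmoothed Hill estimator we prove a limit but no distribution theory.

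## 6 Conclusion

In a separable power-law panel, temporal and cross-sectional dependence combine into a single decay exponent, and the level of the Hill plot cannot apportion it. Under a nearly necessary second-order condition, the fluctuations of the same eigenvalues recover both exponents. Only their assignment to time and cross section must come from other information.

## A Proofs from Section 2

Call a depth $k\ge1$ *regular* if $\alpha(k),\beta(k)\le M$. Constants $c,C>0$ depend only on $M$.

Until the proof of Theorem 1, let $\varepsilon$ be Gaussian and $\Xi=0$. By orthogonal invariance, after deleting null directions, we may take $A$ and $B$ diagonal and nonsingular and $X=A^{1/2}Z_1B^{1/2}$. Here $Z_s$ is a matrix of independent standard Brownian motions.

**Complex depths.** For $|w|\le1/2$ and $a,u>0$, we have $|a+ue^w|\ge c(a+u)$. Hence $w\mapsto n_A(u(k)e^w)/k$ is analytic and bounded on this disc. At the origin it equals 1 and has derivative $-1/\alpha(k)$.

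Write $\kappa=ke^\zeta$, with $k$ regular. By the inverse function theorem, there is $\delta=\delta(M)>0$ such that $u(\kappa)$ continues analytically to a neighborhood of $|\zeta|\le\delta$, with $\operatorname{tr}V(\kappa)=\kappa$. Both $u$ and each diagonal entry of $V$ change by a factor $1+O(|\zeta|)$. The same holds for $v$ and $W$.

By (4) and the Cauchy–Schwarz inequality, after decreasing $\delta$,

$$|c_A(\kappa,\tilde\kappa)|,\ |c_B(\kappa,\tilde\kappa)|\le1-\frac1{2M}\tag{7}$$

on the discs around any two regular depths $k,\tilde k$. So $\mathcal L$ is bounded and analytic there, and Cauchy's estimates bound the derivatives in Theorem 1.

Define the complex symmetric matrices

$$H_s(\zeta)=\begin{pmatrix}u(\kappa)A^{-1}&0\\0&v(\kappa)B^{-1}\end{pmatrix}+(1-s)I+\frac{\mathrm i}{\sqrt\kappa}\mathcal Z_s,\qquad\mathcal Z_s=\begin{pmatrix}0&Z_s\\Z_s'&0\end{pmatrix},$$

and put $R_s(\zeta)=H_s(\zeta)^{-1}$. For small $\delta$ the inverse always exists, because $e^{\zeta/2}H_s(\zeta)$ has a positive definite Hermitian part. Note that $R_0(\zeta)=\operatorname{diag}(V(\kappa),W(\kappa))$.

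**Lemma 1.** *For regular $k$ there is a stopping time $\mathfrak t\le1$, with $\mathbb P(\mathfrak t<1)\le Ce^{-ck}$, such that for all $s\le\mathfrak t$ and $|\zeta|\le\delta$,*

$$\|R_s(\zeta)\|_{\rm sp}\le C,\qquad\|R_s(\zeta)\|^2\le Ck.$$

*Proof.* First take $\zeta=0$. The Hermitian part of $H_s$ is $D_s=\operatorname{diag}(V^{-1},W^{-1})-sI\ge(1-s)I$. So the spectral bound needs proof only for $s\ge1-\eta$, with $\eta$ a small constant.

Let $\tau=1/(4M)$ and $\mathcal I=\{i:V_{ii}>1-\tau\}$. By (4),

$$|\mathcal I|\le\frac{(1-4\tau)k}{(1-\tau)^2}\le(1-\tau)^2k.$$

We have $0\le V,W\le I$ and $\operatorname{tr}V=\operatorname{tr}W=k$. The Chevet–Gordon inequalities (Gordon, 1985) therefore give

$$\mathbb E\|V^{1/2}Z_1W^{1/2}\|_{\rm sp}\le2\sqrt k,\qquad\mathbb E\min_p\|W^{1/2}Z_1'p\|\ge\mathbb E\|W^{1/2}g\|-\sqrt{|\mathcal I|}.$$

The minimum is over unit vectors supported on $\mathcal I$, and $g$ is a standard normal vector. Also $\mathbb E\|W^{1/2}g\|\ge\sqrt{k-1}$.

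Both functionals are 1-Lipschitz in $Z_1$. Apply Gaussian concentration, and Lévy's maximal inequality to $Z_s$ and to $Z_1-Z_s$. For small $\eta$, with probability at least $1-Ce^{-ck}$, all $s\in[1-\eta,1]$ satisfy

$$\|V^{1/2}Z_sW^{1/2}\|_{\rm sp}\le3\sqrt k,\qquad\|W^{1/2}Z_s'p\|\ge\frac\tau4\sqrt k\,\|p\|\quad\text{if }\operatorname{supp}p\subset\mathcal I.$$

Outside $\mathcal I$ we have $1\le V_{ii}^{-1}\le\tau^{-1}(V_{ii}^{-1}-s)$. Splitting an arbitrary complex vector $p$ over $\mathcal I$ and its complement gives

$$\|p\|^2\le C\big[p^*(V^{-1}-s)p+k^{-1}\|W^{1/2}Z_s'p\|^2\big].\tag{8}$$

Let $H_sz=h$, with $z=(p,q)$. Then $z^*D_sz\le\|z\|\|h\|$. The second block row and $W(W^{-1}-s)\le I$ give

$$k^{-1/2}\|W^{1/2}Z_s'p\|\le\|h\|+(z^*D_sz)^{1/2}.$$

By (8) and its counterpart for $q$, we get $\|z\|^2\le C(\|h\|^2+\|z\|\|h\|)$. Thus $\sup_s\|R_s(0)\|_{\rm sp}\le C_0$ with the stated probability, for some $C_0\ge1$. Let $\mathfrak t$ be the first time this norm reaches $2C_0$, or 1 if it never does.

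For general $\zeta$,

$$e^{\zeta/2}H_s(\zeta)=H_s(0)+D_s^{1/2}\Gamma D_s^{1/2},$$

with $\Gamma$ diagonal and $\|\Gamma\|_{\rm sp}\le C\delta\le1/2$. We have $\|D_s^{1/2}R_s(0)D_s^{1/2}\|_{\rm sp}\le1$ and $\|D_s^{1/2}R_s(0)\|_{\rm sp}^2\le\|R_s(0)\|_{\rm sp}$. The Neumann series now gives the spectral bound.

Similarly, $e^{\zeta/2}D_0^{-1/2}(H_s(\zeta)+s)D_0^{-1/2}$ has Hermitian part at least $I/2$. Since $D_0\ge I$,

$$\|(H_s(\zeta)+s)^{-1}\|^2\le C\operatorname{tr}D_0^{-1}=2Ck.$$

The identity $R=(H+s)^{-1}(I+sR)$ gives the Frobenius bound. □

Define the analytic function

$$\Delta(\zeta)=\hat F(x(\kappa))-F_A(u(\kappa))-F_B(v(\kappa))+\kappa.$$

Because $\partial\log x=1+\partial\log u+\partial\log v$,

$$\Delta'(\zeta)=\gamma(\kappa)\big[\hat n(x(\kappa))-\kappa\big].\tag{9}$$

**Lemma 2.** *(i) For regular $k$, $\mathbb E\big[\sup_{|\zeta|\le\delta/2}|\Delta(\zeta)|^2;\,\mathfrak t=1\big]\le C$.*

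*(ii) For regular depths $k_1,\dots,k_m\to\infty$, the vector of the corresponding $\Delta'(0)$ has the limit described in Theorem 1.*

*Proof.* Let $E_1,E_2$ be the projections onto the two blocks, and put $Y^\circ=E_1YE_2+E_2YE_1$. For any matrix $Y$,

$$d\mathcal Z\,Y\,d\mathcal Z=\big[\operatorname{tr}(E_2Y)E_1+\operatorname{tr}(E_1Y)E_2+(Y^\circ)'\big]ds.\tag{10}$$

Let $y_a=\operatorname{tr}(E_aR)-\kappa$, which vanishes at $s=0$. Itô's formula gives

$$dR=-\frac{\mathrm i}{\sqrt\kappa}R\,d\mathcal Z\,R-\frac1\kappa R(y_2E_1+y_1E_2+R^\circ)R\,ds,\tag{11}$$

$$d\log\det H=d\mathcal M+\Big[-\kappa+\frac{y_1y_2+\operatorname{tr}(E_1RE_2R)}\kappa\Big]ds,$$

where $d\mathcal M=\mathrm i\kappa^{-1/2}\operatorname{tr}(R\,d\mathcal Z)$. By the Schur complement formula, $\log\det H_1-\log\det H_0=\Delta-\kappa$. Therefore

$$\Delta(\zeta)=\mathcal M_1+\frac1\kappa\int_0^1\big[y_1y_2+\operatorname{tr}(E_1RE_2R)\big]ds.\tag{12}$$

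Stop all processes at $\mathfrak t$. By (11) and Lemma 1, $y=(y_1,y_2)$ has drift at most $C(1+|y|)$ and quadratic variation rate at most $C$. The Burkholder and Gronwall inequalities give $\mathbb E\sup_s|y|^4\le C$. The quadratic variation rate of $\mathcal M$ is also bounded. Thus (12) has bounded second moment on $\{\mathfrak t=1\}$, uniformly over $|\zeta|=\delta$. Cauchy's formula proves (i).

For (ii), stop at the smallest of the $m$ stopping times. Take two of the depths, possibly equal, with $k\le\tilde k$. Define the bounded $2\times2$ matrix

$$\Theta_{ab}=(\kappa\tilde\kappa)^{-1/2}\operatorname{tr}(E_aRE_b\tilde R).$$

Its differential has three parts.

- By (10), the cross variation of $R$ and $\tilde R$ contributes $-(\Theta_{a1}\Theta_{2b}+\Theta_{a2}\Theta_{1b})\,ds$. The transposed term adds $O((k\tilde k)^{-1/2})\,ds$.
- The drifts in (11) contribute $O((1+|y|+|\tilde y|)/k)\,ds$.
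- The martingale part has quadratic variation rate $O(1/(k\tilde k))$.

Without the error terms, this is a Riccati equation started from $\operatorname{diag}(c_A,c_B)$. Its solution is

$$\Theta^*_s=\frac1{1-s^2c_Ac_B}\begin{pmatrix}c_A&-sc_Ac_B\\-sc_Ac_B&c_B\end{pmatrix},$$

which is bounded by (7). Gronwall's inequality yields $\mathbb E\sup_{s\le\mathfrak t}|\Theta_s-\Theta_s^*|\le C/k$, uniformly on the two discs.

Now $d\langle\mathcal M,\tilde{\mathcal M}\rangle=-4\Theta_{12}\,ds$, and $-4\int_0^1\Theta^*_{12}\,ds=\mathcal L(\kappa,\tilde\kappa)$. So on $\{\mathfrak t=1\}$ the terminal bracket is $\mathcal L(\kappa,\tilde\kappa)$, and the last term of (12) is $-\mathcal L(\kappa,\kappa)/4$. Both statements hold up to errors of order $1/k$ in $L^1$.

Differentiate (12) at $\zeta=0$, using Cauchy's formula and the stochastic Fubini theorem. Then $\Delta'(0)$ equals $-\frac12\partial_1\mathcal L(k,k)+o_{\mathbb P}(1)$ plus the terminal value of a continuous martingale. This martingale is real, because the off-diagonal blocks of $R$ are imaginary for real $\zeta$. The terminal brackets of the $m$ martingales are bounded and equal $\partial_1\partial_2\mathcal L(k_i,k_j)+o_{\mathbb P}(1)$. Every linear combination $U$ of them satisfies $\mathbb E\exp(\mathrm iU_1+\frac12\langle U\rangle_1)=1$, which identifies the limiting characteristic function. □

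*Proof of Theorem 1.* Fix $z\in\mathbb R$. The point $x(k)e^{z/k}$ equals $x(ke^\zeta)$ for some $\zeta=-z/(k\gamma(k))+O(k^{-2})$. By (9) and Lemma 2(i),

$$\gamma(k)\big[\hat n(x(k)e^{z/k})-k\big]=\Delta'(0)-z+o_{\mathbb P}(1).\tag{13}$$

The event $k\log(\hat x(k)/x(k))\le z$ occurs exactly when the left side of (13) is nonpositive. Lemma 2(ii) now proves the Gaussian case with $\Xi=0$. It remains to show that the joint limit of these left sides is unchanged in general.

For non-Gaussian shocks, replace the entries of $\varepsilon$ by Gaussian ones, one at a time, as in Chatterjee (2006). Put

$$Y=I+\frac{\mathrm i}{\sqrt x}\begin{pmatrix}0&X\\X'&0\end{pmatrix}.$$

Then $\|Y^{-1}\|_{\rm sp}\le1$, $\hat n(x)=\frac12\operatorname{tr}(I-Y^{-1})$ and $\hat F(x)=\log\det Y$. The derivative of $Y$ in $\varepsilon_{it}$ has trace norm $2(A_{ii}B_{tt}/x)^{1/2}$. Hence, for $1\le p\le3$, the $p$th derivatives of $\hat n(x)$ and $\hat F(x)$ in this entry are uniformly $O((A_{ii}B_{tt}/x)^{p/2})$.

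Take a test function with three bounded derivatives of finitely many such statistics. By Taylor's theorem, its expectation changes in total by $O(x^{-3/2}\sum_iA_{ii}^{3/2}\sum_tB_{tt}^{3/2})$, with $x$ the smallest point used. This tends to zero.

For the remainder, recall Mirsky's (1960) inequality: the ordered singular values of two Hilbert–Schmidt operators differ in $\ell^2$ by at most the Hilbert–Schmidt norm of their difference. The functions $t/\sqrt{t^2+x}$ and $\sqrt{\log(1+t^2/x)}$ are $x^{-1/2}$-Lipschitz in $t\ge0$. Thus

$$\big|n_{X_1X_1'}(x)^{1/2}-n_{X_2X_2'}(x)^{1/2}\big|\le\frac{\|X_1-X_2\|}{\sqrt x},\tag{14}$$

and the same holds for $F$. Since $\hat n=O_{\mathbb P}(k)$ at the points used, adding $\Xi$ changes it by $o_{\mathbb P}(1)$. □

## B Proofs from Section 3

*Proof of Proposition 1.* By monotonicity, a matrix $Y$ satisfies (5) with exponent $a$, scale $b_Y$ and shift $\sigma_Y$ if

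$$n_Y(b_Yk^{-a})=k+\sigma_Y/a+o(1)\qquad\text{for }k\to\infty,\ k=O(K).\tag{15}$$

*Part (i).* Take $b_A=\operatorname{tr}A$ and use $0\le\operatorname{tr}A/x-n_A(x)\le\operatorname{tr}A^2/x^2$.

*Reduction of parts (ii) and (iii).* Identify an $n\times n$ matrix with an operator on $L^2(0,1)$ that has a step kernel. Then $n^{-1}(I-\rho L_n')^{-1}$ is within squared Hilbert–Schmidt distance $O(1/n)$ of the Volterra operator with kernel $e^{-\omega(t-t')}$, where $\omega=-n\log\rho$.

Put $g(t)=t^{d-1}/\Gamma(d)$. The coefficient of $L_n^j$ in $(I-L_n)^{-d}$ is $g(j)(1+O(1/j))$. So the squared distance from $n^{-d}(I-L_n')^{-d}$ to the Volterra operator with kernel $g(t-t')$ is

$$O\Big(n^{1-2d}\sum_{j\le n}j^{2d-4}\Big)=O\big(n^{-\min(2d-1,1)}\big).$$

Centering does not increase this distance. These bounds give the trace conditions. By (14) and the restrictions on $K$, it suffices to prove (15) for the limiting operators.

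*Part (ii).* The squared singular values are the reciprocal eigenvalues of $-f''+\omega^2f$ under $f(0)=0$ and $f'(1)+\omega f(1)=0$. They equal $(\omega^2+\theta_j^2)^{-1}$, where $\theta_j=(j-\frac12)\pi+O(1/j)$ solves $\theta\cos\theta+\omega\sin\theta=0$. At the point $\ell^{-2}$, the left side of (15) is therefore

$$\sum_j\frac{\ell^2}{\ell^2+\omega^2+\theta_j^2}=\frac\ell2\tanh\ell+O(1/\ell),$$

uniformly for bounded $\omega$. This is (15).

*Part (iii).* Let $J_\ell$ be causal convolution with $g$ on $L^2(0,\ell)$. It is unitarily equivalent to $\ell^dJ_1$. Define

$$p_f(\ell)=\langle f,(I+J_\ell J_\ell^*)^{-1}f\rangle.$$

After translating the interval to $(-\ell,0)$, we have $J_\ell J_\ell^*=\int_0^\ell g_y\otimes g_y\,dy$, where $g_y=g(\cdot+y)1_{(-y,0)}$ is continuous in $L^2$ as a function of $y$. Hence $\frac d{d\ell}\log\det(I+J_\ell J_\ell^*)=p_g(\ell)$, and

$$n_{J_1J_1^*}(\ell^{-2d})=\frac{\ell\,p_g(\ell)}{2d}.\tag{16}$$

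Let $U_1,U_2$ be the causal convolution operators on $L^2(0,\infty)$ with transfer functions $\xi^d$ and $(1-\xi)^d$, where $\xi=w/(1+w)$ and $\operatorname{Re}w>0$. The kernel of $U_2$ is $e^{-t}g(t)$. The kernel of $U_1-I$ is

$$m(t)=-d\,{}_1F_1(d+1;2;-t)=O((1+t)^{-d-1}),$$

and it integrates to $-1$.

Put $E=U_1U_1^*+U_2U_2^*$. There are polynomials $q_1,q_2$ with $q_1(\xi)\xi^{\lceil d\rceil}+q_2(\xi)(1-\xi)^{\lceil d\rceil}=1$. So $U_1Y_1+U_2Y_2=I$ for bounded operators $Y_1,Y_2$, and $E$ is bounded below.

By causality, the compression of $E$ to $L^2(0,\ell)$ is $U_{1,\ell}(I+J_\ell J_\ell^*)U_{1,\ell}^*$. Here $U_{1,\ell}$, the compression of $U_1$, is the identity plus a Volterra operator and so is invertible. Therefore

$$p_f(\ell)=\max_{h\in L^2(0,\ell)}\big\{2\langle U_1f,h\rangle-\langle h,Eh\rangle\big\}.$$

Both $U_1g=e^{-t}g$ and $U_11=-\int_t^\infty m$ lie in $L^2(0,\infty)$, because $d>1/2$. Hence $p_g$ and $p_1$ increase to finite positive limits.

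Let $h_*=E^{-1}(e^{-t}g)$ and $\chi(t)=\min\{t/\ell,1\}$. The trial function $(1-\chi)h_*$ gives $p_g(\infty)-p_g(\ell)=O(\|\chi h_*\|^2)$. Moreover,

$$E\chi h_*=\chi e^{-t}g+[E,\chi]h_*.$$

The first term has norm $O(1/\ell)$. The commutator of $\chi$ with convolution by a kernel $\phi$ has norm at most $\int|\phi(t)|\min\{t/\ell,1\}\,dt$, which is $o(\ell^{-1/2})$ for both kernels above. Thus $p_g(\infty)-p_g(\ell)=o(1/\ell)$, and (16) gives (15) with shift 0.

Finally, let $\Pi$ project orthogonally to the constants. Cramer's rule gives

$$\det(I+\Pi J_\ell J_\ell^*\Pi)=\det(I+J_\ell J_\ell^*)\,\frac{p_1(\ell)}\ell.$$

So centering changes (16) by $(2d)^{-1}[-1+d\log p_1/d\log\ell]$. The two spectra interlace and $y/(1+y)^2$ has bounded variation, so this change has a bounded derivative in $\log\ell$. A convergent function with bounded second derivative has first derivative tending to zero. Applying this to $\log p_1$ gives shift $-1$. □

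*Proof of Theorem 2.* By (5), $n_A(u(k)e^w)/k\to e^{-w/\alpha}$ for real $w$. These functions are analytic and bounded near zero, so Vitali's theorem gives $\alpha(k)\to\alpha$. Likewise $\beta(k)\to\beta$. Every diverging depth of order $O(K)$ therefore satisfies Assumption 2.2, and

$$\log x(k)=\log b-\gamma\log k+\frac{\sigma+o(1)}k.$$

*Part (ii).* Partial fractions give

$$\operatorname{tr}V(k)V(l)=\frac{ku(k)-lu(l)}{u(k)-u(l)}.$$

If $\log(k/l)\to t\in\mathbb R\setminus\{0\}$, it follows that $c_A\to\sinh((\alpha-1)t/2)/\sinh(\alpha t/2)$, and similarly for $c_B$. Hence

$$\mathcal L(k,l)\to\mathcal L_\infty(t)=2\log\frac{\sinh(\alpha t/2)\sinh(\beta t/2)}{\sinh(t/2)\sinh(\gamma t/2)}.$$

If $|\log(k/l)|\to\infty$, then $\mathcal L\to0$, because $c_Ac_B\le\min\{k,l\}/\max\{k,l\}$.

By (7) and Vitali's theorem, the derivatives converge as well, including at $t=0$. Since $\mathcal L_\infty$ is even, the limiting means in Theorem 1 vanish. The limiting covariances are $-\mathcal L_\infty''=\Sigma$.

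*Part (i).* Let $\mu_T$ put mass $1/k$ at each $\hat\lambda_i/x(k)$. Theorem 1 at fixed multiples of $k$ shows that, for each $w>0$,

$$\int\frac{y}{y+w}\,d\mu_T\xrightarrow{\mathbb P}w^{-1/\gamma}=\int\frac y{y+w}\,d\mu,\qquad\mu(y,\infty)=\frac\gamma\pi\sin\Big(\frac\pi\gamma\Big)y^{-1/\gamma}.$$

The functions $(1+y)/(w+y)$ span a dense subspace of $C[0,\infty]$. So $\frac y{1+y}\mu_T$ converges weakly in probability on $[0,\infty]$ to $\frac y{1+y}\mu$. Consequently $\hat\lambda_k/x(k)$ and $\hat\lambda_{k+1}/x(k)$ converge to the point $y_0$ with $\mu(y_0,\infty)=1$. This is the first claim.

Next,

$$F_A(u(k))=\int_0^k\log\frac{u(l)}{u(k)}\,dl=\alpha k+o(k).$$

Here we used (5) for $l\ge\sqrt k$, and $u(l)\le\operatorname{tr}A/l=O(b_A/l)$ for smaller $l$. Likewise $F_B(v(k))=\beta k+o(k)$. Lemma 2(i) and the two comparisons in the proof of Theorem 1 now give

$$\int\log(1+y)\,d\mu_T=\frac{\hat F(x(k))}k\xrightarrow{\mathbb P}\gamma=\int\log(1+y)\,d\mu.$$

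For each $w>0$, the function $[\log_+(y/w)-\log(1+y)](1+y)/y$ is continuous on $[0,\infty]$. Therefore

$$\int\log_+(y/w)\,d\mu_T\xrightarrow{\mathbb P}\gamma\,\mu(w,\infty).$$

The left side is monotone in $w$ and equals $\hat\gamma_k$ at $w=\hat\lambda_{k+1}/x(k)$. This proves the second claim. □

## C Proofs from Sections 4 and 5

*Proof of Theorem 3.* Put $Y=(I-P)\Psi\varepsilon\Phi(I-Q)$. Both $\Psi\varepsilon\Phi-Y$ and $X-(Y+S)$ have squared norm $o_{\mathbb P}(x(K)/K)$. The nonzero singular values of $Y+S$ are those of $Y$ together with those of $S$. Also $n_{SS'}(x)=r+o_{\mathbb P}(1)$ whenever $x=O(bK^{-\gamma/4})$.

By (14), the signal adds $r+o_{\mathbb P}(1)$ to $\hat n$ at the points in (13). It therefore adds $\gamma r$ to the limit, which proves (i).

Let $\varphi$ be bounded and Lipschitz, and let $G\sim\mathcal N(\gamma r,\Sigma(0))$. Part (i) applies along arbitrary subsequences and choices of depths in $\mathcal D$. Hence

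$$\max_{k\in\mathcal D}|\mathbb E\varphi(G_k)-\mathbb E\varphi(G)|\to0.$$

Since $\Sigma(\pm\infty)=0$, it also shows that $\operatorname{cov}(\varphi(G_k),\varphi(G_l))\to0$ uniformly over $k,l\in\mathcal D$ with $|\log(k/l)|\ge|\mathcal D|^{1/2}$. The remaining pairs form a vanishing fraction. By Chebyshev's inequality,

$$\frac1{|\mathcal D|}\sum_{k\in\mathcal D}\varphi(G_k)\xrightarrow{\mathbb P}\mathbb E\varphi(G).$$

Finally, uniformly over $\mathcal D$,

$$\hat G_k-(\sigma+G_k)=-\frac kK(\sigma+G_K)+k(\tilde\gamma-\gamma)\log\frac kK=O_{\mathbb P}(K^{-1/2}\log K).$$

This proves (ii). The quartiles converge, also when the limit is degenerate. Parts (iii) and (iv) follow, using $(\gamma-1)^2-12\Sigma(0)=(\alpha-\beta)^2$. □

*Proof of Corollary 1.* Here $\alpha=\beta=2$, $\gamma=3$ and $\sigma=-1$. The statistic equals $\sigma/2+G_K-G_{2K}/2$. Its limiting variance is

$$\frac54\Sigma(0)-\Sigma(\log2)=\frac5{12}-\frac{76}{441}=\frac{431}{1764}.\qquad\square$$

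*Proof of Theorem 4.* Transposing $X$ exchanges $A$ and $B$ and preserves the nonzero eigenvalues. This proves (i).

For (ii), take $A$ and $B$ diagonal and nonsingular, as in Appendix A. Since (5) holds along every admissible sequence, it holds uniformly. By a diagonal argument there are a constant $k_0$ and a sequence $K'$, with $K'/K\to\infty$, having the following property. For large $T$, every $k\in[k_0,K']$ is regular and satisfies $\log x(k)=\log b-\gamma\log k+O(1/k)$.

By (9), Lemma 2(i) and Chebyshev's inequality, for real $\zeta$,

$$\mathbb P\Big(\sup_{|\zeta|\le\delta/4}|\hat n(x(\kappa))-\kappa|>\log k\Big)\le\frac C{\log^2k}+Ce^{-ck}.$$

Sum this over the depths $k_0e^{j\delta/4}\le K'$, increasing $k_0$ if necessary, and apply Markov's inequality to $\|X\|^2$. With probability at least $0.8$, we obtain $\|X\|^2=O(b)$ and

$$\log\hat x(k)=\log b-\gamma\log k+O(k^{-1}\log k),\qquad2k_0\le k\le K'/2,$$

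with deterministic constants. Call such realizations of $X$ *good*.

Let $Z_*$ be an independent $N_*\times N$ standard Gaussian matrix, and put $X_*=N_*^{-1/2}Z_*X$. Given $X$, this is a separable panel with $A_*=I/N_*$ and $B_*=XX'$. If $N_*/K^2\to\infty$ and $X$ is good, it satisfies the weakened assumption with exponents $(1,\gamma)$.

The nonzero singular values of $X_*$ are those of $\Omega^{1/2}X$, where $\Omega=Z_*'Z_*/N_*$. For fixed $T$, $\Omega\to I$ as $N_*\to\infty$. Since $X$ is a nondegenerate Gaussian matrix, the law of $\Omega^{1/2}X$ then converges to that of $X$ in total variation. Choose $N_*$ so large that this distance is below $0.1$.

Fix disjoint neighborhoods of $\{\alpha,\beta\}$ and $\{1,\gamma\}$. For large $T$, the estimator computed from $X_*$ lies in the first with probability at least $0.8$. So with probability at least $0.6$, it lies there and $X$ is good. Hence, for each large $T$, some good realization gives this outcome conditional probability at least $0.6$. These realizations define the required deterministic sequence of models. □

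*Proof of Corollary 2.* In the two Karhunen–Loève bases, $X$ is an infinite matrix $A^{1/2}ZB^{1/2}$, with $A,B$ diagonal and $Z$ standard Gaussian. Chigansky and Kleptsyna (2018) prove that the covariance eigenvalues of fractional Brownian motion on $[0,1]$ are

$$c_H\big(j+e_H+O(1/j)\big)^{-(2H+1)},$$

for constants $c_H>0$ and $e_H$. Euler–Maclaurin summation gives (15) with exponent $2H+1$. The $O(1/j)$ terms contribute only $O(k^{-1}\log k)$.

For each $K$, truncate the matrix so far out that $n_A$ and $n_B$ change by $o(1)$ at depths $O(K)$, and the discarded part has squared norm $o_{\mathbb P}(K^{-\gamma-1})$. Inequality (14) handles this part as a remainder $\Xi$, so Theorem 3 applies. For two distinct unordered pairs, choose a subsequence of $K$ along which the estimators converge almost surely under both laws. The limits differ, so the laws are mutually singular. □

## References

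Bai, Zhidong, Huiqin Li, and Guangming Pan (2019): "Central Limit Theorem for Linear Spectral Statistics of Large Dimensional Separable Sample Covariance Matrices," *Bernoulli*, 25, 1838–1869.

Bercovici, Hari, and Vittorino Pata (1999): "Stable Laws and Domains of Attraction in Free Probability Theory," with an appendix by Philippe Biane, *Annals of Mathematics*, 149, 1023–1060.

Brosamler, Gunnar A. (1988): "An Almost Everywhere Central Limit Theorem," *Mathematical Proceedings of the Cambridge Philosophical Society*, 104, 561–574.

Chatterjee, Sourav (2006): "A Generalization of the Lindeberg Principle," *The Annals of Probability*, 34, 2061–2076.

Cheng, Chen (2026): "Dimension-Free Spectral Laws and the Risk of Spectral Filters," arXiv:2611.21254.

Cheng, Chen, and Andrea Montanari (2024): "Dimension Free Ridge Regression," *The Annals of Statistics*, 52, 2879–2912.

Chigansky, Pavel, and Marina Kleptsyna (2018): "Exact Asymptotics in Eigenproblems for Fractional Brownian Covariance Operators," *Stochastic Processes and their Applications*, 128, 2007–2059.

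Couillet, Romain, and Walid Hachem (2014): "Analysis of the Limiting Spectral Measure of Large Random Matrices of the Separable Covariance Type," *Random Matrices: Theory and Applications*, 3, 1450016.

Crump, Richard K., and Nikolay Gospodinov (2022): "On the Factor Structure of Bond Returns," *Econometrica*, 90, 295–314.

Ding, Xiucai, and Fan Yang (2021): "Spiked Separable Covariance Matrices and Principal Components," *The Annals of Statistics*, 49, 1113–1138.

Gordon, Yehoram (1985): "Some Inequalities for Gaussian Processes and Applications," *Israel Journal of Mathematics*, 50, 265–289.

Hachem, Walid, Oleksiy Khorunzhiy, Philippe Loubaton, Jamal Najim, and Leonid Pastur (2008): "A New Approach for Mutual Information Analysis of Large Dimensional Multi-Antenna Channels," *IEEE Transactions on Information Theory*, 54, 3987–4004.

He, Yi, and Bo Zhang (2023): "Detecting Spurious Factor Models," working paper, November 1.

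Hill, Bruce M. (1975): "A Simple General Approach to Inference About the Tail of a Distribution," *The Annals of Statistics*, 3, 1163–1174.

Huang, Jiaoyang, and Benjamin Landon (2019): "Rigidity and a Mesoscopic Central Limit Theorem for Dyson Brownian Motion for General β and Potentials," *Probability Theory and Related Fields*, 175, 209–253.

Mirsky, Leon (1960): "Symmetric Gauge Functions and Unitarily Invariant Norms," *The Quarterly Journal of Mathematics*, 11, 50–59.

Moustakas, Aris L., Steven H. Simon, and Anirvan M. Sengupta (2003): "MIMO Capacity Through Correlated Channels in the Presence of Correlated Interferers and Noise: A (Not So) Large N Analysis," *IEEE Transactions on Information Theory*, 49, 2545–2561.

Onatski, Alexei, and Chen Wang (2021): "Spurious Factor Analysis," *Econometrica*, 89, 591–614.

Tian, Peng (2020): "Joint CLT for Top Eigenvalues of Sample Covariance Matrices of Separable High Dimensional Long Memory Processes," arXiv:1906.00909.

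Voiculescu, Dan (1987): "Multiplication of Certain Non-Commuting Random Variables," *Journal of Operator Theory*, 18, 223–235.

Wang, Zhili, and Bin Qin (2026): "Local Law and Outlier Eigenvalues of Spiked Separable Covariance Matrices," arXiv:2608.29872.

Zhang, Bo, Guangming Pan, and Jiti Gao (2018): "CLT for Largest Eigenvalues and Unit Root Testing for High-Dimensional Nonstationary Time Series," *The Annals of Statistics*, 46, 2186–2215.
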